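\documentclass[a4paper,twoside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\N}{\mathscr{N}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[The number of leaders needed for domination]{The number of leaders needed for domination in Leader-Follower dynamics with one target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
In the Leader-Follower model, a leader averages the opinions of nearby leaders to whom it is socially linked and is drawn toward a target. Li showed that, under persistent attraction, a leader group brings all followers to its target if everyone starts within one confidence threshold of it.

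We determine how many leaders with a common target and threshold are needed to enlarge this radius to $R\geq 2$ thresholds in dimension $d\geq 2$. The initial opinions, degrees and time-varying social graphs of the leaders may be designed, but one design must work for every population in the ball whose members give at least a prescribed weight to a designated leader whenever it is in range. Up to absolute constants, the least number of leaders is $d^{3/2}R$ if their social graphs may be directed, and $d^{3/2}R+d^2\log R/\log d$ if the graphs must be undirected. If the graph is undirected and constant and the leaders share one degree, the number needed is at least exponential in $d$.
\end{abstract}

\maketitle

\section{Introduction}
The Leader-Follower model of Zhao, Kou, Peng and Chen~\cite{zhao} is a Hegselmann-Krause model with two kinds of individuals. Li~\cite{li} added social graphs, time-dependent degrees and opinions in $\R^d$. We consider his model with one leader group $L$ of size $k$ and one follower group $F$. The target is taken as the origin, and the confidence threshold shared by the leaders is the unit of length. The update rules are
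\begin{align}
x_i(t+1)&=\frac{\alpha_i(t)}{|\N_i^L(t)|}\sum_{j\in \N_i^L(t)}x_j(t), && i\in L,\label{eq:leader}\\
x_i(t+1)&=\frac{1-\beta_i(t)}{|\N_i^F(t)|}\sum_{j\in \N_i^F(t)}x_j(t)+\frac{\beta_i(t)}{|\N_i^L(t)|}\sum_{j\in \N_i^L(t)}x_j(t), && i\in F.\label{eq:follower}
\end{align}
Here $\N_i^S(t)$ is the set of social neighbors $j\in S$ of $i$ at time $t$ with $\norm{x_i(t)-x_j(t)}\leq\epsilon_i$, the norm is Euclidean, and $\epsilon_i=1$ for $i\in L$. Everyone is their own social neighbor. The degrees $\alpha_i(t)$ and $\beta_i(t)$ lie in $[0,1]$. If $\N_i^L(t)$ is empty, then $\beta_i(t)=0$ and the last term of~\eqref{eq:follower} is absent. A leader group is specified by its initial opinions, its social graphs and its degrees. It evolves independently of the followers.

Suppose that all opinions start in the open unit ball, that every follower has threshold at least $1$ and a social neighbor in $L$, and that $1-\alpha_i(t)$ and $\beta_i(t)$ are bounded away from zero. Then all opinions tend to the target \cite[Theorem~3 and Lemma~11]{li}; see also \cite[Theorem~2]{li2}. In this sense a few leaders dominate any number of followers. We ask how far the radius can be increased.

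Write $\B(r)$ for the closed ball of radius $r$ about the origin, and let $0<\beta\leq1$.
\begin{itemize}
\item A leader group \emph{covers} $\B(R)$ if every point of $\B(R)$ is within distance $1$ of some leader at some time.
\item A leader group \emph{$\beta$-dominates} $\B(R)$ if it has a member, the \emph{speaker}, such that all opinions in $L\cup F$ tend to $0$ for every admissible finite follower group $F$.
\item A follower group is \emph{admissible} if its members start in $\B(R)$, have thresholds $\epsilon_i\geq1$, always have the speaker as their one social neighbor in $L$, and satisfy $\beta_i(t)\geq\beta$ whenever $\N_i^L(t)\neq\emptyset$. Its size is arbitrary, and its own social graph may be directed and time-varying.
\end{itemize}
Domination implies covering, because a lone follower with threshold $1$ does not move until a leader comes within distance $1$. This would remain true with any other social links between followers and leaders. We prove lower bounds for covering and upper bounds for domination.

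Earlier work on steering bounded confidence models, such as \cite{dietrich,campaign,kurz}, lets an external controller move some of the individuals. One such individual can visit any region. A leader obeying~\eqref{eq:leader} has no such freedom. If leaders have no links to one another, each moves on a segment toward the target, and for fixed $d$ covering takes at least of the order of $R^{d-1}$ of them. We show that links reduce this to the order of $R$, and we find the dependence on $d$.

Two known results are close to our lower bounds. The first says that a curve whose convex hull contains $\B(R)$ has length at least of order $d^{3/2}R$; see Nazarov's theorem in \cite[Theorem~5.1]{ghomi}, and also~\cite{antoniadis}. It does not apply directly, since leaders need not be connected, can travel any distance radially, and can regroup arbitrarily often. The second is Chazelle's bound on the $s$-energy~\cite{chazelle}. For averaging on undirected graphs it bounds the length of the trajectories by $k^{O(k)}$ times the initial diameter. Comparing length with volume leads only to $k\log k\gtrsim d\log R$, whereas the true bound has $d^2$ in place of $d$.

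Throughout, $d\geq2$ and $R\geq2$, and $c,C$ are positive absolute constants that may change from line to line. We put $[n]=\{1,\ldots,n\}$. Lines and subspaces pass through the origin. As in~\cite{li}, the \emph{profile} on $L$ at time $t$ is the graph in which the neighbors of $i$ form the set $\N_i^L(t)$.

\section{Main results}
The first bound places no restriction on the initial opinions, social graphs or degrees. Like the next two, it concerns a single trajectory, so it also applies to each realization of a random leader group.

\begin{theorem}\label{thm:general}
A leader group that covers $\B(R)$ has at least $c\,d^{3/2}R$ members.
\end{theorem}

Reciprocal social relationships create a second obstruction. It is the stronger one when $R$ is small compared with $\sqrt d$.

\begin{theorem}\label{thm:undirected}
A leader group that covers $\B(R)$ and whose social graphs are all undirected has at least $c\,d^2\log R/\log d$ members.
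\end{theorem}

Without changes of the graph or differences between degrees, reciprocal relationships are far more restrictive in high dimension.

\begin{theorem}\label{thm:constant}
Assume that the social graph on $L$ is undirected and the same at all times, and that $\alpha_i(t)$ does not depend on $i$. If $L$ covers $\B(R)$, then
$$|L|\geq \tfrac12\,(3R/4)^{(d-1)/9}.$$
\end{theorem}

Theorems~\ref{thm:general} and~\ref{thm:undirected} are attained with one constant degree. The construction depends only on $d$, $R$ and $\beta$. Its leaders start at distance up to $R\sqrt d$ from the target, and we make no claim about its speed.

\begin{theorem}\label{thm:upper}
For every $\beta\in(0,1]$, the ball $\B(R)$ is $\beta$-dominated by
\begin{enumerate}
\item a group of at most $Cd^{3/2}R$ leaders with directed time-varying social graphs, and
\item a group of at most $C(d^{3/2}R+d^2\log R/\log d)$ leaders with undirected time-varying social graphs.
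\end{enumerate}
In both groups, all $\alpha_i(t)$ equal one constant $\alpha<1$ and the social graph is constant after some time.
\end{theorem}

Thus, uniformly in $d\geq2$, $R\geq2$ and $\beta$, the least size of a covering group and the least size of a dominating group both have order
$$d^{3/2}R\quad\text{(directed graphs)},\qquad d^{3/2}R+\frac{d^2\log R}{\log d}\quad\text{(undirected graphs)}.$$
In particular, doubling the radius in~\cite{li} takes $\Theta(d^{3/2})$ leaders in the first case and $\Theta(d^2/\log d)$ in the second. The condition $d\geq2$ is needed, since on the line two slow leaders starting at $\pm R$ cover $\B(R)$.

\section{The leader group model}
To prove the lower bounds, we show that the leaders stay close to a small number of subspaces of low dimension. Let $\mu$ be the uniform probability measure on $\B(R)$.

\begin{lemma}\label{lem:volume}
Let $V$ be a subspace of dimension $h$ and let $0<\xi\leq3/4$. Then
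$$\mu\big(V+\B(\xi R)\big)\leq 3^h\big(3\xi/\sqrt8\big)^{d-h}.$$
This is at most $\xi^{d/2}$ if $h\leq d/20$, and at most $5\xi(4/5)^d$ if $h=1$.
\end{lemma}

\begin{proof}
The part of $V+\B(\xi R)$ in $\B(R)$ lies in the product of balls in $V$ and $V^\perp$ with radii $R$ and $\xi R$. The ball $\B(R)$ contains the product with radii $R/3$ and $\sqrt8R/3$. This gives the first bound. The other two follow from $3^{1/20}\cdot3/\sqrt8<(4/3)^{9/20}$ and from $3\xi/\sqrt8<4/5$, respectively.
\end{proof}

Let $K_0$ be a compact convex set containing $0$. The \emph{trap} with \emph{seed} $K_0$, started at time $t_0$, is a growing set $K$ that initially equals $K_0$. At each time $t\geq t_0$, as long as some leader $i$ satisfies $0<\dist(x_i(t),K)\leq1$, we \emph{enlarge} $K$ to $\conv(K\cup\{x_i(t)\})$.

Call a polytope \emph{$k$-grown} if it equals $\conv\{p_0,\ldots,p_n\}$, where $n\leq k$, $p_0=0$, and each $p_j$ with $j\geq1$ is within distance $1$ of the convex hull of its predecessors. Such a polytope lies in $\B(k)$.

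\begin{lemma}\label{lem:trap}
A leader that lies in a trap remains in it forever. The trap is enlarged at most $k$ times, and it is always contained in $K_0+P$ for some $k$-grown polytope $P$.
\end{lemma}

\begin{proof}
After the enlargements at time $t$, all neighbors of a leader in $K$ lie in $K$. Since $K$ is convex and contains $0$, that leader lies in $K$ at time $t+1$. Hence each leader causes at most one enlargement. Suppose that $K\subset K_0+P$ and that the point $x$ is added. Then $x=y+p+e$ with $y\in K_0$, $p\in P$ and $\norm e\leq1$. Appending $p+e$ to the points that define $P$ preserves the inclusion.
\end{proof}

The convex hull of a curve of length $k$ is approximated within $\rho$ by the hull of $O(k/\rho)$ equally spaced points. A grown polytope may grow from the middle of a face, but a random selection gives the same conclusion.

\begin{lemma}\label{lem:sparse}
Let $P$ be $k$-grown and $\rho>0$. There is a set $S\subset P$ with $|S|\leq4k/\rho$ and $P\subset\conv(S\cup\{0\})+\B(\rho)$.
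\end{lemma}

\begin{proof}
For $\rho\leq4$, take $S=\{p_1,\ldots,p_n\}$. Let $\rho>4$, and choose convex coefficients $a_{ji}$ with $\norm{p_j-\sum_{i<j}a_{ji}p_i}\leq1$. Let $\phi(y)=1/(\rho-y)$ on $[0,\rho)$, and put $X_0=0$. For $j=1,\ldots,n$ in turn, let $Y_j=\sum_{i<j}a_{ji}X_i$. With conditional probability
$$(1-2/\rho)\,\big(1-\phi(Y_j)\big)_+$$
skip $p_j$ and set $X_j=Y_j+1$. Otherwise put $p_j$ into $S$ and set $X_j=0$.

Skipping is possible only if $Y_j+1<\rho$, so all $X_j$ are less than $\rho$. By induction and convexity of the distance to a convex set, $\dist(p_j,\conv(S\cup\{0\}))\leq X_j$. This proves the inclusion for every outcome.

We claim that $\E\phi(X_j)\leq2/\rho$ for all $j$. This holds for $j=0$. If it holds for all $i<j$, then $\E\phi(Y_j)\leq2/\rho$ by convexity of $\phi$. So $p_j$ is selected with probability at most $2/\rho+\E\phi(Y_j)\leq4/\rho$. Since $(1-\phi(y))\phi(y+1)=\phi(y)$ for $y<\rho-1$, we get
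$$\E\phi(X_j)\leq\Big(1-\frac2\rho\Big)\frac2\rho+\frac4\rho\cdot\frac1\rho=\frac2\rho.$$
This proves the claim and shows that $\E|S|\leq4k/\rho$.
\end{proof}

We now combine these approximations over dyadic scales, as Nazarov does for curves~\cite{ghomi}, and apply Maurey's sampling argument~\cite{pisier} at each scale.

\begin{lemma}\label{lem:entropy}
Let $P$ be $k$-grown and let $n=2^\sigma$ for an integer $\sigma\geq0$. There are a subspace $V$ with $\dim V\leq4n$ and a set $Z$ with $|Z|\leq e^{10n}$ such that
$$P\subset V+Z+\B(4kn^{-3/2}).$$
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sparse} with $\rho_s=2^{-s}k/n$ to get sets $S_s$ with $|S_s|\leq4n2^s$. Let $P_s=\conv(S_s\cup\{0\})$ and $V=\Span S_0$. Write each point of $S_{s+1}$ as a point of $P_s$ plus a vector of norm at most $\rho_s$. Let $\Delta_s$ consist of these vectors and $0$. Then $P_{s+1}\subset P_s+\conv\Delta_s$, and so
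$$P\subset V+\sum_{s=0}^{\sigma}\conv\Delta_s+\B\big(k/(2n^2)\big).$$
A point of $\conv\Delta_s$ is the mean of a random element of $\Delta_s$. The average of $j_s=n2^{-s}$ independent copies has mean square error at most $\rho_s^2/j_s$. Hence the point is within $\rho_s/\sqrt{j_s}=2^{-s/2}kn^{-3/2}$ of some average of $j_s$ elements of $\Delta_s$. The number of such averages is at most
$$\binom{8n2^s+j_s}{j_s}\leq(9e\,4^s)^{j_s}.$$
Let $Z$ consist of all sums of one such average for each $s\leq\sigma$. Then
$$\log|Z|\leq n\sum_{s\geq0}2^{-s}\log(9e\,4^s)<10n.$$
The total error is at most $kn^{-3/2}\big(\frac12+\sum_{s\geq0}2^{-s/2}\big)<4kn^{-3/2}$.
\end{proof}

One trap for each leader would lose a factor $k$ in the volume estimate. We therefore start a new trap only after about $R$ leaders have come into contact.

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
Assume that $k\leq c_0d^{3/2}R$, where $c_0$ is a sufficiently small absolute constant. Start a trap at time $0$ with seed $\B(R/10)$. Further traps will be started later. A leader is \emph{free} while it lies in no trap. Free leaders have norm greater than $R/10$. So if two of them are within distance $1$, the angle between their opinions is at most $5\pi/R<16/R$.

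We maintain disjoint sets of leaders called \emph{teams}; initially there are none. A team of size $a$ has a \emph{region} $Q$. This is a compact convex set that contains $0$ and the current opinions of all free members of the team, and satisfies
\begin{equation}\label{eq:team}
Q\subset\B(R+a),\qquad \angle(x,y)\leq16(a-1)/R\quad\text{for all }x,y\in Q\setminus\{0\}.
\end{equation}
At each time we repeatedly apply the first applicable rule below, until none applies.
\begin{enumerate}
\item[(a)] Enlarge a trap.
\item[(b)] If a team has size at least $R/1000$, retire it and start a trap with its region as seed.
\item[(c)] If a free leader $i$ in $\B(R+1)$ has no team, create the team $\{i\}$ with region $[0,x_i(t)]$.
\item[(d)] Suppose that free leaders $i$ and $j$ are within distance $1$, that $i$ has a team, and that $j$ is not in that team. Unite their teams, and take the convex hull of the two regions as the new region. If $j$ has no team, use $\{j\}$ and $[0,x_j(t)]$ for its team and region.
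\end{enumerate}

We check that regions keep their properties. In (d), the two sizes $a,b$ are less than $R/1000$, and the union of the regions lies in $\B(R+a+b)$. All angles in the union are at most
$$\vartheta=\frac{16(a-1)}R+\frac{16}R+\frac{16(b-1)}R=\frac{16(a+b-1)}R<\frac\pi2.$$
As $\cos\vartheta\geq0$, the inequality $\ip xy\geq\norm x\norm y\cos\vartheta$ extends from a set to its convex hull, by bilinearity and the triangle inequality. Thus~\eqref{eq:team} is preserved. When no rule applies, all neighbors of a free team member are free and belong to its team. Its next opinion therefore lies in the region.

Every team that is formed has $a-1<R/500$. By~\eqref{eq:team}, its region lies in $\B(2R)$ and within distance $32(a-1)\leq R/10$ of a line. Members of a retired team are never free again. Hence there are at most $1+1000k/R$ traps, each with a seed within $R/10$ of a line, and the rules are applied only finitely often. Every opinion in $\B(R+1)$ ever held by a leader lies in a final trap or in the final region of a surviving team. It remains to bound the measure of the unit neighborhoods of these sets.

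For a surviving team of size $a<R/1000$, this neighborhood lies within $32a$ of a line. By Lemma~\ref{lem:volume}, the surviving teams together contribute at most
$$160(k/R)(4/5)^d\leq160c_0d^{3/2}(4/5)^d\leq1/4.$$

If $d<200$, a small $c_0$ gives $k<R/1000$. Then there is only one trap. Its unit neighborhood lies in $\B(R/10+k+1)\subset\B(0.7R)$ and has measure at most $1/2$.

If $d\geq200$, choose a power of two $n$ with $d/400<n\leq d/200$. A small $c_0$ gives $4kn^{-3/2}\leq R/10$. By Lemmas~\ref{lem:trap} and~\ref{lem:entropy}, the unit neighborhood of each trap lies within $R/10+R/10+1\leq3R/4$ of a union of at most $e^{d/20}$ subspaces of dimension at most $4n+2\leq d/20$. By Lemma~\ref{lem:volume}, the traps together contribute at most
$$(1+1000c_0d^{3/2})\,e^{d/20}(3/4)^{d/2}\leq(1+1000c_0d^{3/2})\,e^{-d/11}\leq1/2.$$
In both cases the covered part of $\B(R)$ has measure at most $3/4$.
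\end{proof}

For the rest of this section the social graphs on $L$ are undirected. An \emph{interval} is a nonempty set of consecutive times. A set $S\subset L$ is \emph{closed} on an interval $I$ if $\N_i^L(t)\subset S$ whenever $i\in S$ and $t,t+1\in I$. The difference of two closed sets is closed.

The plan is to cut time into intervals on which some outermost leaders are disconnected from the others, remove those leaders, and repeat. Each repetition multiplies the number of intervals by a polynomial factor. Unless the opinions are close to a subspace of dimension less than $h$, we can work at $h$ separate places at once. Then only about $k/h$ repetitions are needed.

The next lemma detects a disconnected set. It uses geometrically weighted order statistics, an idea taken from Hendrickx and Tsitsiklis~\cite{ht}; see also~\cite{chazelle}. Put $\lambda=1/(2k)$. Given $S\subset L$ and a convex function $f:\R^d\to[0,\infty)$ with $f(0)=0$, let $f_1(t)\geq f_2(t)\geq\cdots$ be the values $f(x_i(t))$, $i\in S$, followed by zeros. Define
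$$\Phi_J(t)=\sum_{j=1}^J\lambda^jf_j(t),\qquad \Phi(t)=\sum_{J=1}^k\Phi_J(t).$$
We call $\Phi$ the \emph{potential} of $f$.

\begin{lemma}\label{lem:order}
Let $S$ be closed on a finite interval $I$. Then each $\Phi_J$ is nonincreasing on $I$. Suppose further that, for some $a\in[k]$, the potential drops by at most $2\lambda^{5a}$ over $I$ and $f_a(t)-f_{a+1}(t)\geq1/k$ for some $t\in I$. Then the $a$ largest values are positive and belong to the same $a$ leaders throughout $I$, and these leaders form a closed set on $I$.
\end{lemma}

\begin{proof}
Let $t,t+1\in I$. Number the members of $S$ in decreasing order of their values at time $t$. The vector of values is then
$$\varphi=\sum_{j=1}^{|S|}\big(f_j(t)-f_{j+1}(t)\big)\one_{[j]}.$$
Let $A$ be the averaging matrix of the profile on $S$. Since $f$ is convex and nonnegative with $f(0)=0$, the vector of values at time $t+1$ is at most $A\varphi$ in every coordinate.

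For a nonnegative vector $y$ with decreasing rearrangement $(y_{(j)})$, padded with zeros, let $\psi(y)=\sum_{j\leq J}\lambda^jy_{(j)}$. This is a maximum of linear forms with nonnegative coefficients, so it is monotone and sublinear. It is also linear on the cone of nonincreasing vectors. Therefore
$$\Phi_J(t)-\Phi_J(t+1)\geq\sum_{j=1}^{|S|}\big(f_j(t)-f_{j+1}(t)\big)\big(\psi(\one_{[j]})-\psi(A\one_{[j]})\big).$$
The last factor is nonnegative if $j>J$, and it vanishes if no edge of the profile leaves $[j]$. Suppose that $j\leq J$ and that an edge leaves $[j]$. Its endpoint in $[j]$ has a neighbor outside $[j]$, and every leader outside $[j]$ is its own neighbor. So at most $j-1$ coordinates of $A\one_{[j]}$ exceed $1-1/k=1-2\lambda$, and
\begin{equation}\label{eq:cross}
\psi(\one_{[j]})-\psi(A\one_{[j]})\geq2\lambda^{j+1}-(1-2\lambda)\sum_{i>j}\lambda^i\geq\lambda^{j+1}.
\end{equation}
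This proves the monotonicity.

Under the further assumptions, each $\Phi_J$ with $J\leq k$ drops by at most $2\lambda^{5a}$. We have $\lambda^jf_j=\Phi_j-\Phi_{j-1}$ with $\Phi_0=0$, and $f_{k+1}=0$. So each of $f_a$ and $f_{a+1}$ varies on $I$ by at most $2\lambda^{4a-1}\leq\lambda/2$. Hence
\begin{equation}\label{eq:gap}
\min_If_a-\max_If_{a+1}\geq\lambda.
\end{equation}
By~\eqref{eq:cross}, an edge leaving the top $a$ leaders in a step within $I$ would lower $\Phi$ by at least $\lambda^{a+2}>2\lambda^{5a}$. So there is no such edge. The other leaders then have values at most $f_{a+1}(t)$ at time $t+1$, and by~\eqref{eq:gap} none of them enters the top $a$.
\end{proof}

A \emph{cap} for $(S,I)$ is a pair $(v,f)$, where $v\in\R^d$ is the \emph{center} and $f\geq0$ is convex with $f(0)=0$, such that for all $t\in I$ and $i\in S$,
$$1\leq f_1(t)\leq2,\qquad f(x_i(t))>0\ \Longrightarrow\ \norm{x_i(t)-v}<1/20.$$
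Maximizing a determinant produces many caps at once.

\begin{lemma}\label{lem:caps}
Let $h\geq1$ be an integer and $D\geq2$. Let $S\neq\emptyset$ be closed on a finite interval $I$, with all its opinions during $I$ in $\B(D)$. Then $I$ can be partitioned into at most $(hD)^C$ intervals $I'$, each satisfying one of the following.
\begin{enumerate}
\item[(A)] All opinions of $S$ during $I'$ are within $1/2$ of one subspace of dimension less than $h$.
\item[(B)] There are $h$ caps for $(S,I')$ whose centers have mutual distances greater than $1/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v_1,\ldots,v_h\in\R^d$ and $b\in[h]$, let
$$M_b=\mathrm{Id}+25\sum_{j\neq b}v_jv_j^{\mathsf T},\qquad q_b(x,y)=25\,x^{\mathsf T}M_b^{-1}y,\qquad q_b(x)=q_b(x,x).$$
Then
\begin{equation}\label{eq:det}
\det\Big(\mathrm{Id}+25\sum_{j=1}^hv_jv_j^{\mathsf T}\Big)=\big(1+q_b(v_b)\big)\det M_b.
\end{equation}
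Let $K_t$ be the convex hull of $0$ and the opinions of $S$ at time $t$. Let $\Psi(t)$ be the maximum of~\eqref{eq:det} over $v_1,\ldots,v_h\in K_t$. The sets $K_t$ decrease on $I$, so $\Psi$ is nonincreasing. Also $1\leq\Psi\leq(1+25D^2)^h$. Put $\gamma=1/(1200hD^2)$. We can partition $I$ into at most $(hD)^C$ intervals on each of which $\Psi$ varies by a factor of at most $1+\gamma/(1+25D^2)$.

Fix such an interval $I'$, and let $(v_1,\ldots,v_h)$ be a maximizer at its last time. For all $y$,
\begin{equation}\label{eq:q}
\norm y^2/(hD^2)\leq q_b(y)\leq25\norm y^2.
\end{equation}
Let $x=x_i(t)$ with $i\in S$ and $t\in I'$. All $v_j$ lie in $K_t$, so replacing $v_b$ by $x$ in~\eqref{eq:det} gives a value at most $\Psi(t)$. It follows that
\begin{equation}\label{eq:near}
q_b(x)\leq q_b(v_b)+\gamma.
\end{equation}

Suppose that $q_b(v_b)\leq4$ for some $b$, and let $V=\Span\{v_j:j\neq b\}$. The matrix $M_b$ preserves $V$ and is the identity on $V^\perp$. So $25\dist(x,V)^2\leq q_b(x)\leq5$, and (A) holds.

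Otherwise $q_b(v_b)>4$ for all $b$. For $j\neq b$ we have $q_b(v_j)\leq1$, since $M_b\succeq25v_jv_j^{\mathsf T}$. Hence $5\norm{v_b-v_j}\geq q_b(v_b-v_j)^{1/2}>1$. For each $b$, consider
$$f(y)=\big(1+\gamma^{-1}q_b(y-v_b,v_b)\big)_+.$$
This function is convex, with $f(0)=0$ and $f(v_b)=1$. Since $v_b\in K_t$, we have $f_1(t)\geq1$ on $I'$. Inequality~\eqref{eq:near} can be written as
$$2q_b(x-v_b,v_b)+q_b(x-v_b)\leq\gamma.$$
So $f(x)\leq3/2$. If $f(x)>0$, then $q_b(x-v_b)<3\gamma$, and~\eqref{eq:q} gives $\norm{x-v_b}<1/20$. Thus (B) holds.
\end{proof}

\begin{lemma}\label{lem:flats}
Let $h\geq1$ be an integer and $D\geq\max(k,2)$. Let $S$ be closed on a finite interval $I$, with all its opinions during $I$ in $\B(D)$. Then these opinions lie within $1/2$ of a union of at most $(hD)^{C(1+k/h)}$ subspaces of dimension at most $h$.
\end{lemma}

\begin{proof}
We build a rooted tree. A node of depth $n$ consists of an interval $I'\subset I$, a set $S'\subset S$ closed on $I'$, and at most $h$ caps for $(S',I')$. Each cap has an integer \emph{age} $a\geq0$. We require the following, with sorted values and potentials taken over $S'$.
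\begin{enumerate}
\item[(P1)] The centers have mutual distances at least $1/10$.
\item[(P2)] The potential of a cap of age $a$ drops by at most $2\lambda^{5a}$ over $I'$.
\item[(P3)] A cap of age $a$ has $f_j(t)-f_{j+1}(t)<1/k$ for all $j\in[a]$ and $t\in I'$.
\item[(P4)] The sum of the ages plus $|S\setminus S'|$ equals $nh$.
\end{enumerate}
The root is $(I,S)$ with no caps.

Since $f_1\geq1$ and $f_{k+1}=0$, (P3) forces $a<k$ and $f_{a+1}>0$. So at each time of $I'$, more than $a$ members of $S'$ are at distance less than $1/20$ from the center of a cap of age $a$. By (P1), these members are different for different caps. Now (P4) gives $nh\leq k$. Every node therefore has depth at most $k/h$.

A node with $S'=\emptyset$ has no children. For any other node, partition $I'$ by Lemma~\ref{lem:caps}. For each piece of type (A), record the subspace. For each piece of type (B), do the following.

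First, add caps of age $0$ until there are exactly $h$. Each old center is at distance less than $1/10$ from at most one of the $h$ centers in (B), so we can maintain (P1). The new caps satisfy (P2) because $0\leq\Phi\leq2k\sum_{j\geq1}\lambda^j\leq2$.

Second, cut the piece into at most $1+h\lambda^{-5}$ intervals on each of which every cap of age $a$ has a potential drop of at most $2\lambda^{5(a+1)}$. By (P2) and monotonicity, each cap requires at most $\lambda^{-5}$ cuts. On each resulting interval, increase all ages by one. Then (P2) holds, all ages are at most $k$, and (P4) holds with $n+1$ in place of $n$.

Third, on each resulting interval, consider the caps that now violate (P3). If such a cap has age $a$, the violation occurs at $j=a$. Lemma~\ref{lem:order} gives a closed set of exactly $a$ leaders that stay at distance less than $1/20$ from its center. Remove these leaders and the cap, and record a line containing the center. This preserves (P4). By (P1), the functions of the other caps vanish on the removed leaders, so their sorted values and potentials do not change. What remains is a node of depth $n+1$, which we make a child.

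Every pair consisting of a leader and a time of a node is either within $1/2$ of a subspace recorded there or passed to a child. Since $\lambda^{-1}\leq2D$, each node has at most $(hD)^C$ children and records at most $(hD)^C$ subspaces. The bound on the depth completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:undirected}]
If $d<20$ or $R>d$, then $d^2\log R/\log d\leq Cd^{3/2}R$, and Theorem~\ref{thm:general} suffices. So let $d\geq20$ and $R\leq d$. We may also assume that $k\leq d^2$.

Start a trap at time $0$ with seed $\B(R+1)$. By Lemma~\ref{lem:trap}, it stays in $\B(D)$ for $D=R+1+k$. The set of trapped leaders only grows. Hence the times up to any $T$ split into at most $k+1$ intervals on which this set is constant and closed. Apply Lemma~\ref{lem:flats} to each of them with $h=\lfloor d/20\rfloor$. Every point of $\B(R)$ covered by time $T$ is within $3/2$ of one of the resulting subspaces. Using Lemma~\ref{lem:volume} and letting $T\to\infty$, we get
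$$1\leq(k+1)(hD)^{C(1+k/h)}\Big(\frac3{2R}\Big)^{d/2}.$$
Here $k+1\leq hD\leq d^4$ and $\log(2R/3)\geq c\log R$. Thus $(1+k/h)\log d\geq cd\log R$, which gives $k+h\geq cd^2\log R/\log d$. Finally, $h\leq Ck$ by Theorem~\ref{thm:general}.
\end{proof}

The last lower bound uses the truncated energy of \cite[Lemma~7]{li}; compare also~\cite{bs}. A degree common to all leaders cannot increase this energy.

\begin{proof}[\bf Proof of Theorem~\ref{thm:constant}]
Let $W_t$ be the sum of $\min(\norm{x_i(t)-x_j(t)}^2,1)$ over the unordered social edges, so that $W_0\leq k^2/2$. Fix $t$ and omit it from the notation. Let $\bar x_i$ be the average opinion of $\N_i^L$, and let $\delta_i=\bar x_i-x_i$. The next opinions are $\alpha\bar x_i$ with $0\leq\alpha\leq1$. Summing over the edges of the profile,
\begin{align*}
W_t-W_{t+1}&\geq\sum_{\{i,j\}}\big(\norm{x_i-x_j}^2-\norm{\bar x_i-\bar x_j}^2\big)\\
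&=2\sum_{i\in L}|\N_i^L|\norm{\delta_i}^2-\sum_{\{i,j\}}\norm{\delta_i-\delta_j}^2\geq2\sum_{i\in L}\norm{\delta_i}^2.
\end{align*}
Call $t$ \emph{active} if the profile has an edge $\{i,j\}$ of length at least $1/(4k)$. In that case let $u$ be the unit vector along $x_i-x_j$, and let $S=\{l\in L:\ip{x_l}u\geq\ip{x_i}u\}$. The edges inside $S$ cancel, so
$$-\sum_{l\in S}|\N_l^L|\ip{\delta_l}u=\sum_{l\in S}\ \sum_{l'\in\N_l^L\setminus S}\ip{x_l-x_{l'}}u\geq\frac1{4k}.$$
By the Cauchy-Schwarz inequality, $\sum_l\norm{\delta_l}^2\geq1/(16k^5)$. Hence there are at most $4k^7$ active times.

At an inactive time every component of the profile has diameter at most $1/4$, and its edges survive the step. So during a run of inactive times, components can only merge. A component stays in the convex hull of $0$ and its present opinions until it merges, and this hull is within $1/4$ of a line. Time therefore splits into at most $4k^7+(4k^7+1)k\leq9k^8$ intervals, with active times as singletons, in each of which every leader stays within $1/4$ of a line. Covering and Lemma~\ref{lem:volume} with $\xi=5/(4R)$ give $1\leq27k^9(4/(3R))^{d-1}$, which implies the theorem.
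\end{proof}

\section{The follower group model}
We first find a route for the speaker, and then build a leader group that moves the speaker along it. Covering alone is not sufficient, because followers can draw each other back into places already visited. The route therefore works inward through concentric spheres. Put $\tau=1/(96R^2)$.

\begin{lemma}\label{lem:route}
There is a polygonal path in $\B(R)$ with vertices $y_0=0,y_1,\ldots,y_N=0$, where $N\leq R^{Cd}$, with the following property. Let $y(t)$, $0\leq t\leq T$, move forward along the whole path and rest at each vertex for at least $1/\beta$ consecutive times. Suppose that the opinion $z(t)$ of the speaker satisfies $\norm{z(t)-y(t)}\leq2\tau$ for $t\leq T$, and that $\norm{z(t)}$ is nonincreasing for $t\geq T$ and tends to $0$. Then all opinions in every admissible follower group tend to $0$.
\end{lemma}

\begin{proof}
Let
$$s=\frac1{4R^2},\qquad\eta=2\tau=\frac s{12},\qquad\kappa=\frac{\eta^2}{2R^2},\qquad r_j=(1-\kappa/4)^jR\quad(j\geq-1).$$
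Let $J$ be the first index with $r_J\leq1/2$. Let $U$ be a $\sqrt{\kappa/2}$-net of the unit sphere with at most $(1+2\sqrt{2/\kappa})^d$ points. For $j=0,\ldots,J-1$ in turn, the path visits all points $(1-s)r_ju$ with $u\in U$. It then returns to $0$. Since $J\leq R^C$, we have $N\leq R^{Cd}$.

Round $j<J$ ends with the last rest at a point $(1-s)r_ju$, and the next round starts immediately afterwards. Round $J$ consists of all remaining times. As $r_{j-1}>1/2$, throughout round $j$ we have
\begin{equation}\label{eq:inside}
\norm{z(t)}\leq(1-s)r_{j-1}+\eta\leq(1-5s/6)r_{j-1}\leq(1-\kappa)r_j.
\end{equation}
We show by induction that all followers lie in $\B(r_j)$ at the start of round $j$. By~\eqref{eq:inside}, they then stay there during the round.

Let $j<J$ and $r=r_j$. For $u\in U$, define
$$g_u(x)=\big(\ip xu-(1-\kappa)r\big)_+,\qquad M_u(t)=\max_{i\in F}g_u(x_i(t)).$$
The function $g_u$ is convex and vanishes at $z(t)$. So $M_u$ is nonincreasing during the round, and it is at most $\kappa r$.

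Consider a time at which $y(t)=(1-s)ru$. If $g_u$ vanishes on all of $\N_i^F(t)$, then $g_u(x_i(t+1))=0$. Otherwise some member of $\N_i^F(t)$ has an opinion $x$ with $g_u(x)>0$, and then $\norm{x-ru}^2\leq2\kappa r^2\leq\eta^2$. In this case $\norm{x_i(t)-ru}\leq\epsilon_i(1+\eta)$, and
\begin{align*}
\norm{x_i(t)-(1-s)ru}^2&=(1-s)\norm{x_i(t)-ru}^2+s\norm{x_i(t)}^2-s(1-s)r^2\\
&\leq(1-s)(1+s/4)\epsilon_i^2+s^2r^2\leq(1-s/2)\epsilon_i^2.
\end{align*}
Hence $\norm{x_i(t)-z(t)}\leq(1-s/4)\epsilon_i+\eta\leq\epsilon_i$, and so $\beta_i(t)\geq\beta$. In both cases $g_u(x_i(t+1))\leq(1-\beta)M_u(t)$. After the rest, therefore, $M_u\leq\kappa r/2$.

At the end of the round, $\ip{x_i}u\leq(1-\kappa/2)r$ for all $i\in F$ and $u\in U$. By the choice of $U$,
$$(1-\kappa/4)\norm{x_i}\leq(1-\kappa/2)r\leq(1-\kappa/4)^2r.$$
This completes the induction.

In round $J$, the followers and the speaker lie in $\B(1/2)$, so every follower has the speaker in range. Then $\max_{i\in F}\norm{x_i(t+1)}\leq(1-\beta)\max_{i\in F}\norm{x_i(t)}+\norm{z(t)}$, and the conclusion follows from $z(t)\to0$.
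\end{proof}

The speaker will be pulled toward distant clusters of leaders. With undirected graphs, every pull also displaces the cluster. The next lemma shows that a cluster of $m$ leaders can reduce this displacement by a factor of about $m!/2^m$. Changing degrees are known to produce exponentially small influence~\cite{akl,ot}, and the recursion resembles that in \cite[Section~5]{chazelle}. \emph{Averaging along a graph} means that each vertex takes the mean opinion of itself and its neighbors.

\begin{lemma}\label{lem:absorb}
For every $m\geq1$ there are a number $0<w_m\leq2^{m-1}/m!$ and a finite sequence of undirected graphs on $[m]$ with the following property. If $x_1=\cdots=x_{m-1}=v$ and $x_m=v+y$, then averaging along these graphs keeps all opinions in the segment $[v,v+y]$ and ends with all of them equal to $v+w_my$.
\end{lemma}

\begin{proof}
It suffices to treat real opinions with $v=0$ and $y=1$. For $m=1$, use the empty sequence. For the step from $m$ to $m+1$, suppose that $x_1=\cdots=x_m=a$ and $x_{m+1}=b$. Average along the star on $[m+1]$ with center $m$. This moves $x_m$ to $a+(b-a)/(m+1)$ and $x_{m+1}$ to $(a+b)/2$, and moves nobody else. Then run the sequence for $[m]$ with $m+1$ isolated. With $p=w_m/(m+1)\leq1/2$, the combined effect is
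$$(a,b)\longmapsto\big(a+p(b-a),\ b-(b-a)/2\big).$$
This map preserves $a+2pb$ and multiplies $b-a$ by $1/2-p$. Under iteration from $(0,1)$, both coordinates tend to $2p/(1+2p)<2p$. Stop when both are less than $2p$, and average along the complete graph. This gives $0<w_{m+1}\leq2w_m/(m+1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Let $\Pi$ be the cross-polytope with vertices $\pm R\sqrt d\,e_j$, $j\in[d]$. It contains $\B(R)$ and has diameter $D=2R\sqrt d$. Let $\ell=\lceil8D\rceil$ and $w=R^{-C_1d}$, where $C_1$ is a large absolute constant chosen below.

In the directed case let $m=1$. In the undirected case let $m$ be the least positive integer with $2^{m-1}/m!\leq w$. We have $2^{j-1}/j!\leq(2e/j)^j$, which is at most $d^{-j/2}$ for $j\geq2e\sqrt d$. It follows that
\begin{equation}\label{eq:m}
m\leq CC_1\,d\log R/\log d.
\end{equation}

\emph{The group.} A \emph{cluster} is a set of $m$ leaders numbered as in Lemma~\ref{lem:absorb}. Its last member is its \emph{port}. For $z\in\Pi$, the configuration $\Sigma(z)$ consists of
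\begin{itemize}
\item the speaker and one cluster, the \emph{hub}, at $z$;
\item one cluster, an \emph{anchor}, at each vertex $v$ of $\Pi$;
\item for each vertex $v$, a \emph{cable} of $\ell-1$ leaders at $z+(j/\ell)(v-z)$, $j\in[\ell-1]$.
\end{itemize}
The group starts in $\Sigma(0)$. It has $2d(\ell-1)+(2d+1)m+1$ members, which is within the asserted bound in both cases.

We first describe an ideal process. It averages along prescribed graphs, ignoring the threshold and the target. It may also make \emph{corrections}, each of which moves every leader by at most $w$. In each step, the leaders not mentioned are isolated.

\emph{Held steps.} In a \emph{held step}, cable leaders average with adjacent cable leaders and ports, and all clusters end where they began. Each port is joined to at most one cable leader, at distance at most $1$. In the directed case, the cable leader listens to the port and the port listens only to itself. In the undirected case, the port is displaced by at most $1/2$. We then run the graphs of Lemma~\ref{lem:absorb} in the affected clusters, and return them to their positions by one correction.

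\emph{Moves.} Let $n$ be the least integer with $2^{-n}\leq\tau^2/D^2$, and put
$$\theta=\frac{2^{-n}}{(m+2)\ell},\qquad H=\lceil\ell^2\log(\ell/w)\rceil.$$
A \emph{move} toward a vertex $v$ takes $\Sigma(z)$ to $\Sigma(z')$, where $z'=z+\theta(v-z)$, as follows.
\begin{enumerate}
\item[(i)] Make $n$ held steps along the edge between the port of the hub and the first leader of the cable to $v$. That leader arrives at $z+2^{-n}(v-z)/\ell$.
\item[(ii)] Average along the complete graph on that leader, the hub and the speaker. All of them arrive at $z'$.
\item[(iii)] For each cable in turn, make $H$ held steps along the path formed by the port of the hub, the cable and the port of its anchor. Then put the cable in its place in $\Sigma(z')$ by one correction.
\end{enumerate}
We check that the last correction is allowed. Before (iii), each cable leader is within $D/\ell\leq1/8$ of its place in $\Sigma(z')$. A held step multiplies the vector of these deviations by the tridiagonal matrix of order $\ell-1$ whose nonzero entries are $1/3$. This does not increase the largest deviation. The matrix is symmetric, and its eigenvalues $(1+2\cos(\pi j/\ell))/3$, $j\in[\ell-1]$, have modulus at most $1-\ell^{-2}$. After $H$ steps, every deviation is at most $\sqrt\ell\,e^{-H/\ell^2}\leq w$, as required. These bounds and Lemma~\ref{lem:absorb} also show that every edge used in a move has length at most $3/8$.

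\emph{Following the route.} Suppose that $y\in\B(R)$ and $\norm{z-y}\leq\tau$. As in the Frank-Wolfe method~\cite{fw}, choose a vertex $v$ that maximizes $\ip v{y-z}$. Since $y\in\Pi$, we have $\ip{v-z}{y-z}\geq\norm{y-z}^2$. The move toward $v$ gives
$$\norm{z'-y}^2\leq(1-2\theta)\norm{z-y}^2+\theta^2D^2\leq(1-\theta)\tau^2.$$
So $\norm{z'-y}\leq\tau-\theta\tau/2$, and $y$ may advance by up to $\theta\tau/2$ while staying within $\tau$ of $z'$. The speaker changes its opinion only in (ii), and we advance $y$ at the same step. In this way the ideal speaker follows the path of Lemma~\ref{lem:route} within distance $\tau$, using at most $N(1+4R/(\theta\tau))$ moves. At each vertex of the path we insert $\lceil1/\beta\rceil$ steps in which all leaders are isolated.

Each move uses at most $n+2d(H+1)$ corrections. The quantities $N$, $d$, $\ell$, $2^n$ and $1/\tau$ are all at most $R^{Cd}$, with $C$ independent of $C_1$. By~\eqref{eq:m}, the total size of all corrections is therefore at most
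$$R^{Cd}\,m\,w\log(e/w)\leq C_1^2R^{(C'-C_1)d},$$
where $C'$ is also absolute and independent of $C_1\geq1$. We fix $C_1$ so large that this is at most $\tau/2$ for all $d,R\geq2$.

\emph{The actual group.} Let $T$ be the number of averaging steps in the ideal process. Use its graphs as the social graphs before time $T$, and isolate all leaders from time $T$ on. Choose a common degree $\alpha\in(0,1)$ with $(1-\alpha)TD\leq\tau/2$.

We claim that up to time $T$ every leader is within $\tau$ of its ideal position. While this holds, every social edge has length at most $3/8+2\tau<1$, so the profile equals the prescribed graph. Averaging along the same graph does not increase the largest discrepancy between the two processes. Multiplication by $\alpha$ adds at most $(1-\alpha)D$ to it, and a correction adds at most $w$. These contributions total at most $\tau$, so the claim follows by induction.

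The actual speaker thus follows the route within distance $2\tau$. From time $T$ on, the opinion of every leader is multiplied by $\alpha$ at each step and tends to $0$. By Lemma~\ref{lem:route}, the group $\beta$-dominates $\B(R)$.
\end{proof}

\end{document}
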